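\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Generalization and Optimal Sample Complexity\\ for Bilevel Data Hyper-Cleaning with Convex Training Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies data hyper-cleaning, the bilevel problem with one weight in $[0,1]$ per training example. The training losses are convex, differentiable and $C_g$-Lipschitz, the ridge parameter is $\mu$, and the validation losses are $C_f$-Lipschitz and may be nonconvex. We prove that the set of all models obtainable by reweighting has Gaussian width at most $\sqrt{2\log 2}\,C_g/\mu$, whatever the number of examples and the dimension. Hence no choice of weights overfits $m$ validation samples by more than $3C_fC_g/(\mu\sqrt m)$ in expectation. For smooth training losses and the usual stepsizes, this also holds after any number of alternating gradient updates. We then show that the minimax excess risk of learning a weighting rule from $n$ training and $m$ validation samples is, up to universal constants,
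\[
\frac{C_fC_g}{\mu}\left(\frac1{\sqrt m}+\min\left\{\frac{1+\kappa}{\sqrt n},\frac1{n^{1/4}}\right\}\right),
\]
where $\kappa\in[0,\infty]$ is the smoothness constant of the training losses divided by $\mu$. The upper bound requires a global solution of a nonconvex subproblem. If the training gradients, training Hessians and validation gradients are Lipschitz, a polynomial-time algorithm reaches mean squared Frank--Wolfe gap $\epsilon$ with $O(\epsilon^{-1})$ distinct samples. This is optimal, and it is below the $O(\epsilon^{-1.5})$ rate of general bilevel methods. The algorithm reuses samples and makes $O(\epsilon^{-2})$ derivative evaluations.
\end{abstract}

\section{Introduction}\label{sec:1}
Data hyper-cleaning learns how much to trust each training example. It is a standard application of bilevel optimization \cite{franceschi,ren,huosu}. We consider it in the form
\begin{align}\label{eq:P}
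&\min_{w}\ \Phi(w):=f(y^*(w)),\qquad f(y):=\E_\xi[F(y;\xi)],\\ \nonumber
&\text{s.t. } y^*(w):=\operatorname*{arg\,min}_{y\in\R^q}\Big\{g(w,y):=\E_\zeta[w(\zeta)\ell(y;\zeta)]+\frac\mu2\|y\|^2\Big\},
\end{align}
where $\mu>0$, $\zeta\sim P$ is a training example and $\xi$ is a validation example. The upper-level (UL) variable $w$ ranges over all measurable functions with values in $[0,1]$, which we call \emph{rules}. If $P$ is uniform on $N$ examples, a rule is a vector of $N$ weights. If $P$ is a population, as in \cite{ivanova}, a rule also cleans examples that have not been seen yet. The following assumption is in force throughout.

\begin{assumption}\label{as:1}
For every $\zeta$, the function $\ell(\cdot;\zeta)$ is convex, differentiable and $C_g$-Lipschitz. For every $\xi$, the function $F(\cdot;\xi)$ is $C_f$-Lipschitz. Both losses are jointly measurable and are integrable at $y=0$.
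\end{assumption}

One line of work treats (\ref{eq:P}) as an instance of nonconvex-strongly-convex bilevel optimization \cite{ghadimi,yang,arbel,dagreou}. With variance reduction and an auxiliary variable, Huo and Su \cite{huosu} obtain $\E\|\nabla\Phi\|^2\le\epsilon$ from $O(\epsilon^{-1.5})$ samples, for any constant number of lower-level (LL) updates. This matches the single-level lower bound for fresh samples \cite{arjevani}. Later work studies the condition number and first-order oracles \cite{chenjizhang,panyang,zhouniu}. These results count oracle calls on general problems. They leave open how much \emph{data} hyper-cleaning needs. For example, the experiment in \cite{huosu} tunes $55{,}000$ weights on $5{,}000$ validation images, and the convergence theory does not say why the result should be better than a fit to those images.

A second line of work studies generalization. The stability bounds of Bao et al.\ \cite{bao} allow nonconvex training losses, but they concern particular algorithms and grow with the number of UL steps; see also \cite{zhangstab,zhoubias}. The uniform bounds of El Khoury et al.\ \cite{elkhoury} treat a UL variable of fixed finite dimension. In practice, the large number of weights is one reason to restrict them to a low-dimensional family \cite{driss}. One can also forget the weights and use only $\|y^*(w)\|\le C_g/\mu$. This gives a dimension-free validation bound for generalized linear losses \cite{bartlett}. For general Lipschitz losses, even convex ones, uniform convergence on a ball needs $\Omega(q)$ samples \cite{feldman}.

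This leads to the following question:
\begin{itemize}
\item How many training and validation samples does hyper-cleaning need, and does the answer grow with the number of weights, the dimension of the model, or the number of alternating updates?
\end{itemize}

\subsection{Main contributions}
Write $R=C_g/\mu$. First, we prove that the set $\Y=\{y^*(w)\}$ of all reweighted models has Gaussian width at most $\sqrt{2\log2}\,R$ (Theorem \ref{th:width}). This is less than three times the width of a segment of length $R$, which a \emph{single} weight can generate. The ball containing $\Y$ has width of order $R\sqrt q$. More generally, the minimizers over all training distributions within Kullback--Leibler divergence $r$ of $P$ form a set of width at most $\sqrt{2r}\,R$, and this constant is sharp. The main tool is a Gaussian inequality for monotone maps (Lemma \ref{le:shift}).

Second, if the training losses are $L_g$-smooth and the stepsizes are at most $1/(L_g+\mu)$, the same bound holds for the models produced by any number of LL gradient steps, with arbitrary changes of the weights between steps (Theorem \ref{th:alt}). In both cases, the expected overfitting to $m$ validation samples is at most $3C_fR/\sqrt m$ (Corollary \ref{co:val}).

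Third, we determine the minimax excess risk of (\ref{eq:P}) in all parameters, up to universal constants (Theorems \ref{th:risk} and \ref{th:low}, Corollary \ref{co:minimax}). For small $\delta$, excess risk $\delta C_fR$ relative to the best of all rules takes
\[
\Theta(\delta^{-2})\ \text{validation samples}\quad\text{and}\quad\Theta\big(\min\{(1+\kappa)^2\delta^{-2},\delta^{-4}\}\big)\ \text{training samples},
\]
where $\kappa=L_g/\mu$. Thus smoothness does not affect the validation cost, but it changes the exponent of the training cost. This result is statistical, since the algorithm solves a nonconvex problem on the sample globally.

Fourth, under the additional smoothness of Assumption \ref{as:3}, we give a polynomial-time alternating algorithm that finds an $\epsilon$-stationary rule from $O(\epsilon^{-1})$ distinct samples (Theorem \ref{th:gap}), and we show that this order is optimal. Our stationarity measure dominates the one in \cite{huosu} (Remark \ref{re:crit}). We reduce the number of samples, not the number of derivative evaluations, which is $O(\epsilon^{-2})$.

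To our knowledge, these are the first minimax sample bounds for hyper-cleaning over unrestricted rules.

\section{Preliminaries}\label{sec:2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $[t]_+=\max\{t,0\}$, and $C,c$ for positive universal constants. The symbols $Ph$ and $\hat Ph$ denote the population and sample means of a function $h$. The vector $\gamma$ is standard Gaussian, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The \emph{Gaussian width} of a bounded nonempty set $S\subset\R^d$ is
\[
W(S)=\E\sup_{z\in S}\ip\gamma z .
\]
It is the supremum of the widths of the finite subsets of $S$, and it does not change under taking the convex hull.

\begin{assumption}\label{as:2}
Every $\nabla\ell(\cdot;\zeta)$ is $L_g$-Lipschitz. We allow $L_g=\infty$, which imposes no condition.
\end{assumption}

\begin{assumption}\label{as:3}
We have $L_g<\infty$, every $\nabla^2\ell(\cdot;\zeta)$ is $L_{gg}$-Lipschitz, and every $\nabla F(\cdot;\xi)$ is $L_f$-Lipschitz, with $L_f>0$.
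\end{assumption}

Assumption \ref{as:3} is used only for stationary points. Cross-entropy with a linear classifier and bounded features satisfies all three assumptions. We set
\[
R=\frac{C_g}{\mu},\qquad \kappa=\frac{L_g}{\mu},\qquad \rho_n=\min\Big\{\frac{1+\kappa}{\sqrt n},\frac1{n^{1/4}}\Big\}.
\]
The LL optimality condition is $\mu y^*(w)+P[w\nabla\ell(y^*(w))]=0$, so $\|y^*(w)\|\le R$.

\begin{definition}\label{de:risk}
An algorithm knows $\ell$, $F$ and $\mu$, receives $n$ training and $m$ validation samples drawn independently, and returns a rule $\bar w$. The \emph{minimax excess risk} $\mathcal R(n,m)$ is the infimum over algorithms of the supremum of $\E\Phi(\bar w)-\inf_w\Phi(w)$. The supremum is over all dimensions, losses and distributions that satisfy Assumptions \ref{as:1} and \ref{as:2} with the given constants.
\end{definition}

Under Assumption \ref{as:3}, define
\[
v^*(w)=[\nabla_y^2g(w,y^*(w))]^{-1}\nabla f(y^*(w)),\qquad s_w(\zeta)=\ip{\nabla\ell(y^*(w);\zeta)}{v^*(w)}.
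\]
By the implicit function theorem, the derivative of $\Phi$ at $w$ in the direction $w'-w$ is $-P[(w'-w)s_w]$. The Frank--Wolfe gap, which is the largest first-order gain over all rules, is therefore
\begin{equation}\label{eq:gap}
\Gap(w):=\max_{w'}P[(w'-w)s_w]=P[s_w]_++\mu\ip{y^*(w)}{v^*(w)}.
\end{equation}
The equality uses the LL optimality condition.

\begin{definition}\label{de:stat}
A random rule $\bar w$ is \emph{$\epsilon$-stationary} if $\E[\Gap(\bar w)^2]\le\epsilon$.
\end{definition}

\begin{remark}\label{re:crit}
In \cite{huosu}, $P$ is uniform on $N$ examples and $w_i$ is the sigmoid of $x_i$. Then $\partial\Phi/\partial x_i=-w_i(1-w_i)s_w(\zeta_i)/N$, and hence $\|\nabla_x\Phi\|\le\|\nabla_x\Phi\|_1\le\Gap(w)$. The gap is the more informative quantity, because $\|\nabla_x\Phi\|^2\le C_f^2R^2/(16N)$ holds at \emph{every} point.
\end{remark}

We use the following standard facts.

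\begin{lemma}\label{le:tools}
Let $S\subset\R^d$ be bounded and nonempty.
\begin{enumerate}
\item[(a)] If $h_1,\dots,h_n:S\to\R$ are $\Lambda$-Lipschitz, then
\[
\E\sup_{z\in S}\frac1n\sum_i\sigma_ih_i(z)\le\sqrt{\pi/2}\,\frac{\Lambda W(S)}{\sqrt n}.
\]
\item[(b)] If $\phi:\R\to\R$ is $1$-Lipschitz, then for real functions $t_1,\dots,t_n,b$ on any index set,
\[
\E\sup_\theta\Big\{\sum_i\sigma_i\phi(t_i(\theta))-b(\theta)\Big\}\le\E\sup_\theta\Big\{\sum_i\sigma_it_i(\theta)-b(\theta)\Big\}.
\]
\item[(c)] If $a_1,\dots,a_n:S\to\R^{d'}$ are $\Lambda$-Lipschitz and have norm at most $B$, then
\[
\E\sup_{z\in S}\Big\|\frac1n\sum_i\sigma_ia_i(z)\Big\|^2\le \frac{C(B+\Lambda W(S))^2}{n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), replacing the signs by Gaussians costs a factor $\sqrt{\pi/2}$ \cite{ledoux}. The resulting increments have variance at most $\Lambda^2\|z-z'\|^2/n$, so the Sudakov--Fernique inequality applies. Part (b) is the contraction inequality in the form of \cite{meir}.

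For (c), put $Z_z=\|n^{-1/2}\sum_i\sigma_ia_i(z)\|$. Hoeffding's inequality in Hilbert space \cite{pinelis} gives
\[
\Pr(|Z_z-Z_{z'}|\ge t)\le2\exp\big(-t^2/(2\Lambda^2\|z-z'\|^2)\big).
\]
By the majorizing measure theorem \cite[Chapter 2]{talagrand}, every process with these increment bounds satisfies $\E\sup_{z,z'}|Z_z-Z_{z'}|\le C\Lambda W(S)$. Since $\E Z_z\le B$ for each $z$, we get $\E\sup_zZ_z\le B+C\Lambda W(S)$. Changing one sign changes $\sup_zZ_z$ by at most $2B/\sqrt n$, so its variance is at most $B^2$ by the Efron--Stein inequality.
\end{proof}

The next lemma is symmetrization for an index set that depends on the sample, as in \cite{foster}, with an offset term, as in \cite{liang}.

\begin{lemma}\label{le:sym}
Let $X=(X_1,\dots,X_n)$ be i.i.d.\ and let $X'$ be an independent copy. Suppose that $T(X)\subset U(X,X')$, and that $U$ does not change when any $X_i$ is exchanged with $X_i'$. Then
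\[
\E\sup_{\theta\in T(X)}\big\{(\hat P-P)h_\theta-b(\theta)\big\}\le\E\sup_{\theta\in U(X,X')}\Big\{\frac2n\sum_i\sigma_ih_\theta(X_i)-b(\theta)\Big\}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the left side is at most $\E\sup_U\{\frac1n\sum_i(h_\theta(X_i)-h_\theta(X_i'))-b(\theta)\}$. Exchanging $X_i$ and $X_i'$ whenever $\sigma_i=-1$ inserts the signs and leaves $U$ fixed. The expression is then the average of $\frac2n\sum_i\sigma_ih_\theta(X_i)-b(\theta)$ and $-\frac2n\sum_i\sigma_ih_\theta(X'_i)-b(\theta)$. Their suprema over $U$ have the same law.
\end{proof}

\section{A dimension-free width bound for reweighted models}\label{sec:3}
In this section, we bound the width of the set of LL solutions and of the set of LL iterates. A map $V$ is \emph{monotone} if $\ip{V(z)-V(z')}{z-z'}\ge0$ for all $z,z'$. Gradients of convex functions are monotone.

\subsection{Fundamental Lemmas}
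For a fixed vector $b$, the variable $\ip\gamma b$ is Gaussian with variance $\|b\|^2$. If $b$ may depend on $\gamma$, it can be as small as $-\|b\|\|\gamma\|$. The following lemma shows that the Gaussian lower tail survives when $b$ is a monotone map evaluated at the maximizer of $\ip\gamma\cdot$. The disjointness step in its proof is the injectivity argument of Minty \cite{minty}.

\begin{lemma}\label{le:shift}
Let $z_1,\dots,z_k,b_1,\dots,b_k\in\R^d$ satisfy $\ip{z_i-z_j}{b_i-b_j}\ge0$ and $\|b_j\|\le B$ for all $i,j$. Let $j(\gamma)$ be the smallest index that maximizes $\ip\gamma{z_j}$. Then, for every $t>0$,
\[
\E\exp\big(-t\ip\gamma{b_{j(\gamma)}}\big)\le\exp(t^2B^2/2).
\]
\end{lemma}
\begin{proof}
After deleting later copies of repeated points, we may assume that the $z_j$ are distinct. The open cones
\[
K_j=\{u:\ip u{z_j}>\ip u{z_i}\text{ for all }i\ne j\}
\]
then partition $\R^d$ up to a null set. The translates $K_j+tb_j$ are pairwise disjoint. Indeed, if $u+tb_i=u'+tb_j$ with $u\in K_i$, $u'\in K_j$ and $i\ne j$, then
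\[
0=\ip{u-u'}{z_i-z_j}+t\ip{b_i-b_j}{z_i-z_j}>0,
\]
which is impossible. Changing variables in the Gaussian density, we obtain
\[
1\ge\sum_j\Pr(\gamma\in K_j+tb_j)=\sum_j\E\Big[\mathbf 1_{\{\gamma\in K_j\}}e^{-t\ip\gamma{b_j}-t^2\|b_j\|^2/2}\Big]\ge e^{-t^2B^2/2}\,\E e^{-t\ip\gamma{b_{j(\gamma)}}}.\qedhere
\]
\end{proof}

We combine this with the usual change-of-measure argument; compare \cite{russo}.

\begin{lemma}\label{le:dv}
Let $\pi$ be a probability measure. Let $Z(\gamma,\omega)$ be measurable and bounded in $\omega$ for each $\gamma$, with $\E_\gamma e^{tZ(\gamma,\omega)}\le e^{t^2B^2/2}$ for all $\omega$ and $t>0$. Let $Y(\gamma)$ be integrable. Suppose that for each $\gamma$ there is a probability measure $Q$ with $\KL(Q\|\pi)\le r$ and $Y(\gamma)\le\E_{\omega\sim Q}Z(\gamma,\omega)$. Then $\E Y\le B\sqrt{2r}$.
\end{lemma}
\begin{proof}
The Donsker--Varadhan inequality gives $tY(\gamma)\le r+\log\E_{\omega\sim\pi}e^{tZ(\gamma,\omega)}$. By Jensen's inequality and Tonelli's theorem, $\E Y\le r/t+tB^2/2$. Minimizing over $t$ completes the proof.
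\end{proof}

\subsection{Width and Generalization Analysis}

\begin{theorem}\label{th:width}
Let $D\subset\R^d$, let $\mu>0$, and let $\pi$ be a probability measure. For each $\omega$, let $V(\cdot;\omega):D\to\R^d$ be monotone with norm at most $B$, and let $V$ be measurable in $\omega$. If the set
\[
S=\big\{z\in D:\ \mu z+\E_{\omega\sim Q}V(z;\omega)=0\text{ for some }Q\text{ with }\KL(Q\|\pi)\le r\big\}
\]
is nonempty, then $W(S)\le\sqrt{2r}\,B/\mu$. In particular, under Assumption \ref{as:1}, the set $\Y=\{y^*(w):w\text{ is a rule}\}$ satisfies
\[
W(\Y)\le\sqrt{2\log2}\,R .
\]
\end{theorem}
\begin{proof}
Take $z_1,\dots,z_k\in S$, with corresponding measures $Q_1,\dots,Q_k$, and put $Z(\gamma,\omega)=-\ip\gamma{V(z_{j(\gamma)};\omega)}$. For each fixed $\omega$, Lemma \ref{le:shift} applies with $b_j=V(z_j;\omega)$. Moreover,
\[
\mu\max_j\ip\gamma{z_j}=\E_{\omega\sim Q_{j(\gamma)}}Z(\gamma,\omega).
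\]
Lemma \ref{le:dv} gives $\mu W(\{z_1,\dots,z_k\})\le B\sqrt{2r}$, which proves the first claim.

For the second claim, take $\omega=(\zeta,\tau)$ with $\tau\in\{0,1\}$, and $V(y;\omega)=\tau\nabla\ell(y;\zeta)$. Let $\pi$ be the product of $P$ and the uniform law on $\{0,1\}$. A rule $w$ defines a measure $Q_w$ by drawing $\zeta\sim P$ and setting $\tau=1$ with probability $w(\zeta)$. Its density with respect to $\pi$ is at most $2$, so $\KL(Q_w\|\pi)\le\log2$. The LL optimality condition shows that $\Y\subset S$.
\end{proof}

\begin{remark}
The constant $\sqrt{2r}$ is sharp. Let $\pi$ be uniform on $\{\pm d^{-1/2}\}^d$, let $V(z;\omega)=-\omega$, and let $\mu=1$. For $0<t<\sqrt{2r}$, consider the measure $Q$ with density proportional to $e^{t\ip\gamma\omega}$. It satisfies $\KL(Q\|\pi)\le t^2\|\gamma\|^2/(2d)$, which is below $r$ with probability tending to one as $d\to\infty$. Its mean $z$ satisfies $\ip\gamma z=\sum_id^{-1/2}\gamma_i\tanh(td^{-1/2}\gamma_i)\to t$ in probability. Since $0\in S$, we get $\liminf W(S)\ge t$.
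\end{remark}

Alternating methods do not solve the LL problem exactly, and they change the weights between LL updates. The next theorem covers such updates. Each $P_k$ may be $P$ itself or the uniform law on a minibatch.

\begin{theorem}\label{th:alt}
Suppose Assumptions \ref{as:1} and \ref{as:2} hold with $L_g<\infty$. Fix $y_0$, training distributions $P_0,P_1,\dots$, and stepsizes $0<\beta_k\le1/(L_g+\mu)$. Let $\Y_k$ be the set of all values of $y_k$ generated by
\[
y_{j+1}=y_j-\beta_j\big(P_j[w_j\nabla\ell(y_j)]+\mu y_j\big),
\]
as $w_0,\dots,w_{k-1}$ range over all rules. Then
\[
W(\Y_k)\le\sqrt{2\log2}\,C_g\min\Big\{\frac1\mu,\sum_{j<k}\beta_j\Big\}.
\]
\end{theorem}
\begin{proof}
Write $\beta=\beta_k$. Take a finite subset $S'\subset\Y_{k+1}$, and let $x_1,\dots,x_p\in\Y_k$ be predecessors of its points. For $\omega=(\zeta,\tau)$, put
\[
b_j=\tau\nabla\ell(x_j;\zeta),\qquad z_j(\omega)=(1-\beta\mu)x_j-\beta b_j .
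\]
Convexity and smoothness give $\|b_i-b_j\|^2\le L_g\ip{x_i-x_j}{b_i-b_j}$. Since $\beta L_g\le1-\beta\mu$, it follows that $\ip{z_i-z_j}{b_i-b_j}\ge0$. Define
\[
Z(\gamma,\omega)=\max_j\ip\gamma{z_j(\omega)}-(1-\beta\mu)\max_j\ip\gamma{x_j}.
\]
If $j(\gamma)$ attains the first maximum, then $Z\le-\beta\ip\gamma{b_{j(\gamma)}}$. Thus Lemma \ref{le:shift} gives $\E_\gamma e^{tZ}\le e^{t^2\beta^2C_g^2/2}$.

Every point of $S'$ equals $\E_{\omega\sim Q_w}z_j(\omega)$ for some $j$ and $w$, where $Q_w$ is built from $P_k$ as in the previous proof. Apply Lemma \ref{le:dv} to $Y=\max_{y\in S'}\ip\gamma y-(1-\beta\mu)\max_j\ip\gamma{x_j}$. This yields
\[
W(\Y_{k+1})\le(1-\beta_k\mu)W(\Y_k)+\beta_k\sqrt{2\log2}\,C_g .
\]
Since $W(\Y_0)=0$, the claim follows by induction.
\end{proof}

\begin{corollary}\label{co:val}
Let $\hat f$ be the average of $m$ independent validation losses. Let $S=\Y$, or let $S=\Y_k$ for a fixed $k$ in the setting of Theorem \ref{th:alt}. Then
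\[
\E\sup_{y\in S}\big(f(y)-\hat f(y)\big)\le\frac{3C_fR}{\sqrt m},
\]
and the same bound holds for $\hat f-f$.
\end{corollary}
\begin{proof}
Lemma \ref{le:sym} with a fixed index set and Lemma \ref{le:tools}(a) give the bound $\sqrt{2\pi}\,C_fW(S)/\sqrt m$. Now use Theorems \ref{th:width} and \ref{th:alt} and the inequality $2\sqrt{\pi\log2}<3$.
\end{proof}

In Corollary \ref{co:val}, the weights may depend on the validation sample in any way, including through a weighting network of any size. Random minibatches are covered by conditioning, provided they are independent of the validation sample. For weights in the simplex over $N$ examples, Theorem \ref{th:width} applies with $r=\log N$, and the constant $3$ for exact LL solutions becomes $2\sqrt{\pi\log N}$.

\section{A subsampling algorithm with optimal excess risk}\label{sec:4}
In this section, the training distribution is also unknown. Given $\zeta_1,\dots,\zeta_n$ and $\xi_1,\dots,\xi_m$, define $\hat g$, $\hat y^*$, $\hat\Phi$ and $\hat\Y$ by replacing the expectations in (\ref{eq:P}) with sample means. The weights are now vectors $\hat w\in[0,1]^n$.

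\subsection{The proposed algorithm}
Solving the sampled problem gives $n$ weights and a model $\hat y$. The weights say nothing about other examples, so Algorithm \ref{alg:1} keeps only the model. It then uses $n$ fresh examples to construct a rule whose LL solution is close to $\hat y$. At each step, it keeps the examples that prefer $\hat y$ to the current iterate and takes one stochastic gradient step. The stepsizes and averaging weights are those of \cite{lsb}.

\begin{algorithm}[htb]
\caption{Subsampling and lifting for the excess risk}\label{alg:1}
\begin{algorithmic}[1]
\STATE Draw $\zeta_1,\dots,\zeta_n$ and $\xi_1,\dots,\xi_m$, and find $\hat w$ with $\hat\Phi(\hat w)\le\min\hat\Phi+\eta$ \label{line:solve}
\STATE Set $\hat y=\hat y^*(\hat w)$ and $y_1=0$
\FOR{$t=1,\dots,n$}
\STATE Define the rule $w_t(\zeta)=\mathbf 1\{\ell(y_t;\zeta)>\ell(\hat y;\zeta)\}$
\STATE Draw a fresh $\zeta_{n+t}$ and set $G_t=w_t(\zeta_{n+t})\nabla\ell(y_t;\zeta_{n+t})$
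\STATE Update $y_{t+1}=y_t-\frac{2}{\mu(t+1)}(G_t+\mu y_t)$
\ENDFOR
\STATE \textbf{return} $\bar w=\sum_{t=1}^n\lambda_tw_t$, where $\lambda_t=\frac{2t}{n(n+1)}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\subsubsection{Fundamental Lemmas}
We measure how far a model $y'$ is from being an LL solution by
\begin{equation}\label{eq:psi}
\Psi(y')=\max_{y\in\R^q}\Big\{\frac\mu2\|y'\|^2-\frac\mu2\|y\|^2-P[\ell(y)-\ell(y')]_+\Big\}.
\end{equation}
This is the LL value-function gap \cite{yezhu}, with the rule optimized out. The first lemma shows that $\Psi$ is small on all of $\hat\Y$, although $\hat\Y$ is generated by $n$ free weights on $n$ samples.

\begin{lemma}\label{le:psi}
Under Assumptions \ref{as:1} and \ref{as:2}, $\E\sup_{y'\in\hat\Y}\Psi(y')\le C\mu R^2\rho_n^2$.
\end{lemma}
\begin{proof}
Fix $y'=\hat y^*(\hat w)$, and let $y$ be the maximizer in (\ref{eq:psi}). We first show that $y\in\Y$. For any $u$ and $t>0$,
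\[
[\ell(y+tu)-\ell(y')]_+-[\ell(y)-\ell(y')]_+\le[\ell(y+tu)-\ell(y)]_+.
\]
Divide by $t$ and let $t\downarrow0$. Optimality of $y$ and dominated convergence give
\[
\mu\ip yu+P[\ip{\nabla\ell(y)}u]_+\ge0\qquad\text{for all }u.
\]
The left side is the support function of the convex set $\{\nabla_yg(w,y):w\text{ is a rule}\}$. This set is compact, because the rules form a weakly compact subset of $L^2(P)$. Hence it contains $0$, which means that $y\in\Y$.

Next, strong convexity of $\hat g(\hat w,\cdot)$ gives
\[
\frac\mu2\|y-y'\|^2\le\hat g(\hat w,y)-\hat g(\hat w,y')\le\hat P[\ell(y)-\ell(y')]_++\frac\mu2\|y\|^2-\frac\mu2\|y'\|^2 .
\]
Combining this with (\ref{eq:psi}), we obtain
\begin{equation}\label{eq:basic}
\sup_{y'\in\hat\Y}\Psi(y')\le\sup_{y\in\Y,\ y'\in\hat\Y}\Big\{(\hat P-P)[\ell(y)-\ell(y')]_+-\frac\mu2\|y-y'\|^2\Big\}.
\end{equation}

Draw an independent copy $\zeta_1',\dots,\zeta_n'$ of the sample. Let $\pi$ be uniform on the $4n$ pairs $(\zeta_i,\tau)$ and $(\zeta_i',\tau)$ with $\tau\in\{0,1\}$, counted with multiplicity. Let $\Y'$ be the set in Theorem \ref{th:width} for this $\pi$, with $V=\tau\nabla\ell$ and $r=\log4$. It is invariant under exchanges. It contains $\hat\Y$, since each $\hat w$ defines a measure of density at most $4$ with respect to $\pi$. Both $\Y$ and $\Y'$ contain $0$, so $S=\operatorname{conv}(\Y\cup\Y')$ satisfies
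\[
W(S)\le W(\Y)+W(\Y')\le\big(\sqrt{2\log2}+\sqrt{2\log4}\big)R\le3R.
\]
Put $H(y)=\frac1n\sum_i\sigma_i\ell(y;\zeta_i)$. By Lemma \ref{le:sym} and Lemma \ref{le:tools}(b), the expectation of (\ref{eq:basic}) is at most
\begin{equation}\label{eq:offset}
\E\sup_{y,y'\in S}\Big\{2H(y)-2H(y')-\frac\mu2\|y-y'\|^2\Big\}.
\end{equation}

We bound (\ref{eq:offset}) in two ways. Dropping the quadratic term and using Lemma \ref{le:tools}(a) gives the bound $CC_gR/\sqrt n=C\mu R^2/\sqrt n$. If $L_g<\infty$, convexity of $S$ gives $H(y)-H(y')\le\|y-y'\|\sup_S\|\nabla H\|$. Then Lemma \ref{le:tools}(c) bounds (\ref{eq:offset}) by
\[
\frac2\mu\E\sup_S\|\nabla H\|^2\le\frac{C(C_g+3L_gR)^2}{\mu n}=\frac{C\mu R^2(1+3\kappa)^2}{n}.\qedhere
\]
\end{proof}

The second lemma analyzes the loop of Algorithm \ref{alg:1}. It does not use smoothness.

\begin{lemma}\label{le:lift}
For every fixed $\hat y$, the output of the loop satisfies
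\[
\E\|y^*(\bar w)-\hat y\|^2\le\frac4\mu\Psi(\hat y)+\frac{40R^2}{n}.
\]
\end{lemma}
\begin{proof}
The point $y_{t+1}$ is a convex combination of $y_t$ and $-G_t/\mu$, so $\|y_t\|\le R$ for all $t$. Put
\[
q_t(y)=\ip{G_t}y+\frac\mu2\|y\|^2,\qquad N_t=G_t-P[w_t\nabla\ell(y_t)].
\]
The $N_t$ are martingale differences with $\E\|N_t\|^2\le C_g^2$. The choice of $w_t$ and the definition of $\Psi$ give
\[
g(w_t,\hat y)-g(w_t,y_t)=\frac\mu2\|\hat y\|^2-\frac\mu2\|y_t\|^2-P[\ell(y_t)-\ell(\hat y)]_+\le\Psi(\hat y).
\]
By convexity, for every $y$,
\[
g(w_t,y_t)-g(w_t,y)\le q_t(y_t)-q_t(y)-\ip{N_t}{y_t-y}.
\]
Since $\|\nabla q_t(y_t)\|\le2C_g$, expanding $\|y_{t+1}-y\|^2$ gives
\[
t\big(q_t(y_t)-q_t(y)\big)\le\frac\mu4\Big(t(t-1)\|y_t-y\|^2-t(t+1)\|y_{t+1}-y\|^2\Big)+\frac{4C_g^2}\mu .
\]
Summing over $t$ yields $\sum_t\lambda_t(q_t(y_t)-q_t(y))\le8C_g^2/(\mu n)$.

These inequalities hold for all $y$ simultaneously, so we may take $y=\bar y:=y^*(\bar w)$. Since $g$ is affine in $w$,
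\[
\frac\mu2\|\bar y-\hat y\|^2\le g(\bar w,\hat y)-g(\bar w,\bar y)\le\Psi(\hat y)+\frac{8C_g^2}{\mu n}-\sum_t\lambda_t\ip{N_t}{y_t-\hat y}+\Big\langle\sum_t\lambda_tN_t,\bar y-\hat y\Big\rangle .
\]
The first sum has mean zero. The last term is at most $\frac\mu4\|\bar y-\hat y\|^2+\frac1\mu\|\sum_t\lambda_tN_t\|^2$, and $\E\|\sum_t\lambda_tN_t\|^2\le C_g^2\sum_t\lambda_t^2\le2C_g^2/n$. Taking expectations and rearranging completes the proof.
\end{proof}

\subsubsection{Complexity Analysis}

\begin{theorem}\label{th:risk}
Under Assumptions \ref{as:1} and \ref{as:2}, Algorithm \ref{alg:1} uses $2n$ training and $m$ validation samples and satisfies
\[
\E\Phi(\bar w)-\inf_w\Phi(w)\le C_fR\Big(\frac3{\sqrt m}+C\rho_n\Big)+\eta .
\]
Moreover, $\E\|y^*(\bar w)-\hat y\|^2\le CR^2\rho_n^2$ for every way of choosing $\hat w$ from the first-stage samples.
\end{theorem}
\begin{proof}
The second claim follows from Lemmas \ref{le:psi} and \ref{le:lift}, since $\hat y\in\hat\Y$ and $\rho_n^2\ge1/n$. It implies $\E\Phi(\bar w)\le\E f(\hat y)+CC_fR\rho_n$. Conditionally on the training sample, Corollary \ref{co:val} applies to $\hat\Y$. Hence $\E f(\hat y)\le\E\hat f(\hat y)+3C_fR/\sqrt m$.

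Now fix a rule $w$, and let $\tilde y\in\hat\Y$ be the sampled LL solution for the weights $w(\zeta_i)$. It is independent of the validation sample, so
\[
\E\hat f(\hat y)\le\E\hat f(\tilde y)+\eta=\E f(\tilde y)+\eta.
\]
By strong convexity, $\mu\|\tilde y-y^*(w)\|\le\|(\hat P-P)[w\nabla\ell(y^*(w))]\|$. The right side has mean at most $C_g/\sqrt n$. Thus $\E f(\tilde y)\le\Phi(w)+C_fR/\sqrt n$. Combining these bounds and taking the infimum over $w$ completes the proof.
\end{proof}

Line \ref{line:solve} can be carried out for any $\eta>0$ by a grid search in $[0,1]^n$. We do not claim that it can be done in polynomial time.

\section{A polynomial-time alternating algorithm for stationary points}\label{sec:5}
We now suppose that Assumption \ref{as:3} holds. In this section, $C'$ denotes constants that depend only on $\mu,C_f,C_g,L_f,L_g,L_{gg}$. The gap depends on $v^*$ as well as $y^*$. We therefore use the auxiliary variable of \cite{arbel,dagreou,huosu}, restricted to a ball as in \cite{huosu}, and apply Theorem \ref{th:width} to the pair.

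Put $M=C_f/\mu$, $\theta=\mu/(L_f+L_{gg}M)$ and $\nu=\mu/2$. Let $D$ be the set of points $z=(y,\theta v)$ with $\|y\|\le R$ and $\|v\|\le M$. For $X=(\xi,\zeta)$ and $\tau\in[0,1]$, define
\begin{align*}
&a(z;X)=\big(\nabla\ell(y;\zeta),\ \theta\nabla^2\ell(y;\zeta)v\big),\qquad a_0(z;X)=\mu z-\big(0,\ \theta\nabla F(y;\xi)\big),\\
&A(z;\tau,X)=a_0(z;X)+\tau a(z;X),\qquad s(z;X)=\ip{\nabla\ell(y;\zeta)}v .
\end{align*}
On $D$, the maps $a$, $a_0$ and $A$ have norm at most $B$ and are $\Lambda$-Lipschitz in $z$, for some $B,\Lambda\le C'$. Also, $s$ is $C'$-Lipschitz in $z$.

In this section, $P$ and $\hat P$ refer to the pair $X$. Set $A_w(z)=P[a_0(z)+wa(z)]$. This map vanishes at $z^*(w)=(y^*(w),\theta v^*(w))\in D$. By (\ref{eq:gap}),
\[
\Gap(w)=\Gamma(z^*(w)),\qquad\text{where }\Gamma(z)=P[s(z)]_++\mu\ip yv,
\]
and $\Gamma$ is $C'$-Lipschitz on $D$. Hats denote the same objects for a sample $X_1,\dots,X_n$.

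Algorithm \ref{alg:2} has two stages. The first is the Frank--Wolfe method \cite{lacoste} on the sample, with $T$ updates of $z$ after each UL update. The second uses Blackwell's approachability strategy \cite{blackwell} to construct a rule with almost the same $z$. We fix an integer $T\ge1$, with $T\le C'$, such that $(1-\nu^2/\Lambda^2)^{T/2}(1+B/\nu)\le1$.

\begin{algorithm}[htb]
\caption{Subsampling and lifting for stationarity}\label{alg:2}
\begin{algorithmic}[1]
\STATE Draw $X_1,\dots,X_n$. Set $\alpha=n^{-1/2}$, $\hat w_0=0$ and $z_0=(0,\theta\nabla\hat f(0)/\mu)$
\FOR{$k=0,\dots,n-1$}
\STATE Set $\tilde w_{k,i}=\mathbf 1\{s(z_k;X_i)>0\}$ for $i\le n$, and $\hat w_{k+1}=(1-\alpha)\hat w_k+\alpha\tilde w_k$
\STATE Obtain $z_{k+1}$ from $z_k$ by $T$ steps $z\leftarrow\operatorname{proj}_D\big(z-\nu\Lambda^{-2}\hat A_{\hat w_{k+1}}(z)\big)$
\ENDFOR
\STATE Choose $k<n$ minimizing $\hat\Gamma(z_k)$. Set $\bar z=z_k$, $\hat w=\hat w_k$ and $u_0=0$
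\FOR{$t=1,\dots,n$}
\STATE Define the rule $w_t(\zeta)=\mathbf 1\{\ip{u_{t-1}}{a(\bar z;X)}<0\}$, which depends on $X$ only through $\zeta$
\STATE Draw a fresh $X_{n+t}$ and set $u_t=u_{t-1}+A(\bar z;w_t(\zeta_{n+t}),X_{n+t})$
\ENDFOR
\STATE \textbf{return} $\bar w=\frac1n\sum_{t=1}^nw_t$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Complexity Analysis}

\begin{lemma}\label{le:joint}
Each $A(\cdot;\tau,X)$ is $\nu$-strongly monotone on $D$. Moreover, let $\Delta$ be the supremum of
\[
\max\big\{|(\hat P-P)\ip u{a_0(z)}|,\ |(\hat P-P)[\ip u{a(z)}]_+|\big\}
\]
over $\|u\|\le1$ and $z\in\{\hat z^*(\hat w):\hat w\in[0,1]^n\}$. Then $\E\Delta^2\le C'/n$.
\end{lemma}
\begin{proof}
Take $z,z'\in D$, and put $d_y=\|y-y'\|$ and $d_v=\theta\|v-v'\|$. Convexity of $\ell$ and Assumption \ref{as:3} give
\[
\ip{A(z;\tau,X)-A(z';\tau,X)}{z-z'}\ge\mu d_y^2+\mu d_v^2-\theta(L_f+L_{gg}M)d_yd_v\ge\nu\|z-z'\|^2.
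\]

Let $X'$ be an independent copy of the sample, and let $\pi$ be uniform on the $4n$ pairs $(\tau,X_i)$ and $(\tau,X_i')$ with $\tau\in\{0,1\}$. Let $U$ be the set in Theorem \ref{th:width}, with $\nu$ in place of $\mu$, $V=A-\nu z$ and $r=\log4$. As in Lemma \ref{le:psi}, $U$ is invariant under exchanges and contains every $\hat z^*(\hat w)$. Its width is at most $C'$.

The quantity $\Delta$ is the largest of three nonnegative suprema
\[
\Delta_{\phi,b}=\sup_{z,\ \|u\|\le1}(\hat P-P)\phi(\ip u{b(z)}),
\]
where $(\phi(t),b)$ is $(t,a_0)$, $([t]_+,a)$ or $(-[t]_+,a)$. By positive homogeneity,
\[
\Delta_{\phi,b}^2=\sup_{z,\ u\in\R^{2q}}\big\{2(\hat P-P)\phi(\ip u{b(z)})-\|u\|^2\big\}.
\]
Lemma \ref{le:sym} and Lemma \ref{le:tools}(b),(c) now give
\[
\E\Delta_{\phi,b}^2\le4\,\E\sup_{z\in U}\Big\|\frac1n\sum_i\sigma_ib(z;X_i)\Big\|^2\le\frac{C'}n.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:gap}
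Under Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3}, Algorithm \ref{alg:2} satisfies $\E[\Gap(\bar w)^2]\le C'/n$. Hence it finds an $\epsilon$-stationary rule with $O(\epsilon^{-1})$ training and validation samples and $O(\epsilon^{-2})$ gradient and Hessian-vector evaluations. The constants do not depend on $q$ or on the size of the support of $P$.
\end{theorem}
\begin{proof}
We first analyze the Frank--Wolfe stage. Put $\hat w_k(t)=(1-t)\hat w_k+t\tilde w_k$. Since $\hat A$ is affine in the weights and strongly monotone in $z$,
\begin{equation}\label{eq:move}
\|\hat z^*(\hat w_k(t))-\hat z^*(\hat w_k)\|\le\frac t\nu\|\hat A_{\tilde w_k}(\hat z^*(\hat w_k))\|\le\frac{tB}\nu .
\end{equation}
Each projected step multiplies the distance to $\hat z^*(\hat w_{k+1})$ by at most $(1-\nu^2/\Lambda^2)^{1/2}$. Since $z_0=\hat z^*(0)$, the choice of $T$ and induction give $\|z_k-\hat z^*(\hat w_k)\|\le\alpha$ for all $k$.

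The weights $\tilde w_k$ maximize $\hat P[(w'-\hat w_k)s(z_k)]$ over $w'$. By (\ref{eq:move}) and the Lipschitz continuity of $s$, for $0\le t\le\alpha$,
\[
\frac{d}{dt}\hat\Phi(\hat w_k(t))=-\hat P\big[(\tilde w_k-\hat w_k)\,s(\hat z^*(\hat w_k(t)))\big]\le-\widehat{\Gap}(\hat w_k)+C'\alpha .
\]
Integrate over $t$ and sum over $k$. The range of $\hat\Phi$ has length at most $2C_fR$, so
\[
\min_{k<n}\widehat\Gap(\hat w_k)\le\frac{2C_fR}{\alpha n}+C'\alpha\le C'\alpha.
\]
Put $\hat z=\hat z^*(\hat w)$. Since $\hat\Gamma$ is $C'$-Lipschitz, the selected index satisfies
\begin{equation}\label{eq:stage1}
\hat\Gamma(\hat z)\le C'\alpha,\qquad\|\bar z-\hat z\|\le\alpha .
\end{equation}

We next condition on the first stage and analyze the second. Since $\hat A_{\hat w}(\hat z)=0$, for every $u$ we have
\[
0\le\hat P\max_{\tau\in\{0,1\}}\ip u{A(\hat z;\tau)}=\hat P\big(\ip u{a_0(\hat z)}+[\ip u{a(\hat z)}]_+\big).
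\]
Replacing $\hat P$ by $P$ and $\hat z$ by $\bar z$ changes the right side by at most $\chi\|u\|$, where $\chi=2\Delta+\Lambda\alpha$. Taking $u=-u_{t-1}$, we obtain
\[
\ip{u_{t-1}}{A_{w_t}(\bar z)}=P\min_{\tau\in\{0,1\}}\ip{u_{t-1}}{A(\bar z;\tau)}\le\chi\|u_{t-1}\|.
\]
Thus $U_t=(\E\|u_t\|^2)^{1/2}$ satisfies $U_t^2\le(U_{t-1}+\chi)^2+B^2$. By induction, $U_t\le t\chi+B\sqrt t$. The difference $u_n-nA_{\bar w}(\bar z)$ is a sum of martingale differences and has second moment at most $nB^2$. Strong monotonicity now gives
\begin{equation}\label{eq:stage2}
\nu\big(\E\|z^*(\bar w)-\bar z\|^2\big)^{1/2}\le\big(\E\|A_{\bar w}(\bar z)\|^2\big)^{1/2}\le\chi+2B\alpha .
\end{equation}

Finally, write $\hat z=(y,\theta v)$ and take $u=(v/M,0)$ in the definition of $\Delta$. This gives $\Gamma(\hat z)\le\hat\Gamma(\hat z)+M\Delta$. Together with (\ref{eq:stage1}), it yields
\[
0\le\Gap(\bar w)\le\Gamma(\hat z)+C'\|z^*(\bar w)-\hat z\|\le C'\big(\alpha+\Delta+\|z^*(\bar w)-\bar z\|\big).
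\]
Square this inequality, and use (\ref{eq:stage2}) and Lemma \ref{le:joint}. The algorithm draws $2n$ pairs and makes $O(Tn^2)$ evaluations, which gives the stated counts.
\end{proof}

Applying the returned rule to a new example takes one gradient, one Hessian-vector product and $n$ inner products.

\section{Lower Bounds}\label{sec:6}
In this section, we show that Theorems \ref{th:risk} and \ref{th:gap} use the optimal number of samples. Samples may be reused freely, and computation is unrestricted.

\begin{theorem}\label{th:low}
Let $n,m\ge1$.
\begin{enumerate}
\item[(a)] For all $C_f,C_g,\mu>0$ and $L_g\in[0,\infty]$, we have $\mathcal R(n,m)\ge cC_fR\,(m^{-1/2}+\rho_n)$.
\item[(b)] For every algorithm, there is a problem satisfying Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3}, with all constants equal to one, on which $\E[\Gap(\bar w)^2]\ge c/\min\{n,m\}$.
\end{enumerate}
\end{theorem}

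In (a), we divide $y$ by $R$, $\ell$ by $C_gR$ and $F$ by $C_fR$. This reduces the claim to the case $C_f=C_g=\mu=1$ and $L_g=\kappa$. It suffices to prove the three lower bounds $cm^{-1/2}$, $cn^{-1/2}$ and $c\min\{\kappa n^{-1/2},n^{-1/4}\}$ separately.

\subsection{One-Dimensional Problems}
We use Le Cam's method \cite{tsybakov}. Let $\delta=1/(4\sqrt k)$, and consider $k$ draws of a binary variable with success probability $(1\pm\delta)/2$. By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. Hence, if two nonnegative losses sum to at least $\lambda$ for every output, one of the two expected losses is at least $\lambda/4$.

\emph{Validation samples in (a).} Take a single training example with $\ell(y)=-y$, so that $y^*(w)=w$. Let $F(y;\xi)=\xi y$, where $\xi\in\{\pm1\}$ has mean $\pm\delta$ and $k=m$. The two excess risks are $\delta w$ and $\delta(1-w)$. Their sum is $\delta$, which gives the bound $cm^{-1/2}$.

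\emph{Training samples in (a).} Let $F(y)=-|y|$ and $\ell(y;\zeta)=-\zeta y$, where $\zeta\in\{\pm1\}$ has mean $\pm\delta$ and $k=n$. The optimal value is $-(1+\delta)/2$ in both cases. If $w(1)\ge w(-1)$ and the mean is $-\delta$, then $-\delta\le y^*(w)\le(1-\delta)/2$. The excess risk is then at least $\delta$. The case $w(1)\le w(-1)$ is symmetric. This gives the bound $cn^{-1/2}$.

\emph{Proof of (b).} Let $\zeta,\xi\in\{0,1\}$ have means $p,p'\in[3/8,5/8]$. Take $\ell(y;\zeta)=-\zeta y$ and $F(y;\xi)=h(y-\xi/4)$, where $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-1/2$ otherwise. Then $y^*=pw(1)$ and $v^*=y^*-p'/4$. Therefore
\[
\Gap(w)=(p-y^*)[-v^*]_++y^*[v^*]_+\ge\frac3{32}|v^*|\ge\frac9{256}\Big|w(1)-\frac{p'}{4p}\Big|.
\]
Take either $p=(1\pm\delta)/2$, $p'=1/2$ and $k=n$, or $p=1/2$, $p'=(1\pm\delta)/2$ and $k=m$. In each case, the two values of $p'/(4p)$ differ by at least $\delta/2$. The squared gaps thus sum to at least $c\delta^2$, which proves (b).

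\subsection{A High-Dimensional Problem}
It remains to prove the bound $c\min\{\kappa n^{-1/2},n^{-1/4}\}$ for $\kappa>0$. Following an idea of Feldman \cite{feldman}, we attach an independent bit to each of exponentially many directions. An example whose bit equals one resists motion in the corresponding direction. A good rule must find the one direction that slightly fewer examples resist.

\emph{Construction.} Set
\[
d=256\lceil\sqrt n\rceil,\qquad r=\frac1{4\sqrt d},\qquad\delta=\frac1{32}\sqrt{\frac dn}\le\frac12,\qquad\lambda=\min\Big\{\kappa,\frac1{2r}\Big\},\qquad J=\lfloor e^{d/64}\rfloor .
\]
By Hoeffding's inequality and a union bound, there are $e_1,\dots,e_J\in\{\pm d^{-1/2}\}^d$ with $\ip{e_i}{e_j}\le1/4$ for $i\ne j$. We say that $x\in\R^d$ \emph{points to} $i$ if $\ip x{e_i}>0.8r$. Since $\|e_i+e_j\|<1.6$, a vector of norm at most $r$ points to at most one index. Put $p(x)=\max_i[\ip x{e_i}-0.8r]_+$.

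The model is $y=(x,t)\in\R^d\times\R$. Training examples have two types, each with probability $1/2$.
\begin{itemize}
\item A type I example is a uniformly random signed coordinate vector $a\in\R^d$, and its loss is $-\ip ax$.
\item A type II example is a string $\beta\in\{0,1\}^J$, and its loss is $-t/2+h(\operatorname{dist}(x,K_\beta))$. Here
\[
K_\beta=\{x:\ip x{e_i}\le0.8r\text{ whenever }\beta_i=1\},
\]
and $h(s)=\lambda s^2/2$ for $s\le r$, while $h(s)=\lambda r(s-r/2)$ for $s>r$.
\end{itemize}
The function $h(\operatorname{dist}(\cdot,K_\beta))$ is the Moreau envelope of $\lambda r\operatorname{dist}(\cdot,K_\beta)$ with parameter $1/\lambda$. It is convex, $\lambda$-smooth and $\frac12$-Lipschitz, and it is minimized at $0$. Under the distribution $P_j$, the bits are independent and fair, except that $\Pr(\beta_j=1)=1/2-\delta$. The validation loss is the deterministic $1$-Lipschitz function
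\[
f(x,t)=-\frac12p(x)+\frac12\Big[\frac18+\frac\delta4-t\Big]_+ .
\]
Thus Assumptions \ref{as:1} and \ref{as:2} hold.

\emph{The LL solution.} Fix a rule $w$, and write $y^*(w)=(x,t)$. Put
\[
b=\frac12\E[wa\mid\text{type I}],\qquad\tau=\E[w\mid\text{type II}].
\]
The vector $b$ does not depend on $j$. It ranges over the cube $[-\frac1{4d},\frac1{4d}]^d$, so $\|b\|\le r$, and every $re_i$ is attainable. The optimality condition in $t$ gives $t=\tau/4$. Taking the inner product of the optimality condition in $x$ with $x$ gives $\|x\|\le\|b\|\le r$. In particular, $p(x)\le r/5$.

Suppose that $x$ points to $i$. The vector $x-p(x)e_i$ has norm at most $r$ and inner product $0.8r$ with $e_i$, so it points to no index. Hence the projection of $x$ onto $K_\beta$ is $x-\beta_ip(x)e_i$, and the optimality condition reads
\[
b=x+\frac\lambda2\E[w\beta_i\mid\text{type II}]\,p(x)e_i .
\]
It follows that $b$ also points to $i$, and that
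\begin{equation}\label{eq:pen}
p(x)\le\frac{r/5}{1+\frac\lambda2\E[w\beta_i\mid\text{type II}]}.
\end{equation}

\emph{The excess risk.} Under $P_j$, consider the rule that has $b=re_j$ and keeps exactly the type II examples with $\beta_j=0$. It gives $x=re_j$ and $\tau=1/2+\delta$, so $\inf\Phi\le-r/10$.

Now let $w$ be any rule whose vector $b$ does not point to $j$. Then $x$ does not point to $j$ either, and one of three cases occurs.
\begin{itemize}
\item If $x$ points to no index, the excess risk is at least $r/10$.
\item If $\tau\le1/2+\delta/2$, the second term of $f$ is at least $\delta/16$, and so is the excess risk.
\item Otherwise, $x$ points to some $i\ne j$, and $\E[w\beta_i\mid\text{type II}]\ge\tau-1/2>\delta/2$. By (\ref{eq:pen}), the excess risk is at least $\frac r{10}\cdot\frac{\lambda\delta/4}{1+\lambda\delta/4}$.
\end{itemize}
In all cases, it is at least $\frac1{80}\min\{r,\delta,r\lambda\delta\}$. We have $r,\delta\ge cn^{-1/4}$ and $r\delta=1/(128\sqrt n)$, so
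\[
\frac1{80}\min\{r,\delta,r\lambda\delta\}\ge c\min\{\kappa n^{-1/2},n^{-1/4}\}.
\]

\emph{Information.} Choose $j$ uniformly, and let $P_0$ be the distribution in which all bits are fair. Since $\KL(P_j\|P_0)\le2\delta^2$, the mutual information between $j$ and the sample is at most $2n\delta^2=d/512$. The index to which $b$ points, if there is one, is an estimator of $j$ computed from the returned rule. By Fano's inequality \cite{tsybakov} and $d\ge256$, it is wrong or undefined with probability at least
\[
1-\frac{d/512+\log2}{d/64-\log2}\ge\frac12 .
\]
This completes the proof of Theorem \ref{th:low}. \qed

\begin{corollary}\label{co:minimax}
For all $n,m\ge1$, $C_f,C_g,\mu>0$ and $L_g\in[0,\infty]$,
\[
c\,\frac{C_fC_g}\mu\Big(\frac1{\sqrt m}+\rho_n\Big)\le\mathcal R(n,m)\le C\,\frac{C_fC_g}\mu\Big(\frac1{\sqrt m}+\rho_n\Big).
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{th:low}(a). For $n\ge2$, apply Theorem \ref{th:risk} with $\lfloor n/2\rfloor$ in place of $n$, and let $\eta\downarrow0$. For $n=1$, every rule has excess risk at most $2C_fR$.
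\end{proof}

\section{Conclusion}\label{sec:7}
With convex Lipschitz training losses and a ridge term, all the weights in data hyper-cleaning together have, up to a constant factor, the worst-case Gaussian width of a single weight. This bound controls overfitting to the validation set and determines the minimax excess risk. Under further smoothness, it lowers the number of samples needed for a stationary rule from $O(\epsilon^{-1.5})$ to the optimal $O(\epsilon^{-1})$. The rates are worst-case rates. In particular, the high-dimensional lower bound uses a nonsmooth, nonconvex validation loss, and faster training rates may hold for narrower classes. The analysis does not cover nonconvex training losses, for which overfitting to the validation set has been observed \cite{bao}.

\end{document}
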